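# Spheres of distributions and exact learning from an unknown teacher

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study exact learning from equivalence queries when the counterexamples are drawn from an unknown member of a family of distributions. Among the families of polynomial dimension, we characterize those under which every representation class closed under union and intersection is learnable with polynomially many queries of polynomial size. We then prove that all log-linear families with polynomially many integer features of polynomial bit length have this property, with no restriction on their parameters. In particular, DNF formulas and finite automata are learnable in this sense from every unknown product distribution, Markov chain, or Markov random field of bounded order. In contrast, teachers that are uniform on an unknown subdomain are as hard as an adversary, up to a polynomial factor, whatever the size of the hypotheses. This settles a problem of Balcázar, Castro, Guijarro and Simon.

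## 1 Introduction

In Angluin's model of exact learning [1], a learner proposes hypotheses, and a teacher either accepts a hypothesis or returns an instance on which it is wrong. If an adversary selects these counterexamples, many basic classes are out of reach. DNF formulas and finite automata cannot be learned with polynomially many equivalence queries of polynomial size, however much computation is allowed [2].

Balcázar, Castro, Guijarro and Simon [5] proposed to draw the counterexamples at random, from an unknown member of a family $\mathcal D$ of distributions. Their aim was to let query learning profit from assumptions on the distribution, as PAC learning does. They showed that nothing is gained when $\mathcal D$ contains all distributions (see [11] for randomized learners). Using structures called 1-spheres, they also showed that little is gained for the family $\mathcal D_{unif}$ of distributions that are uniform on a subdomain, provided that hypotheses are no longer than the target. They left the case of longer hypotheses open.

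At the other extreme, Angluin and Dohrn [3] proved that every finite class $\mathcal C$ is properly learnable with $O(\log|\mathcal C|)$ expected queries if the distribution is known. Bhatia [6] gave other algorithms, Chase, Freitag and Reyzin [8] replaced $\log|\mathcal C|$ by the Littlestone dimension, and Braverman et al. [7] extended the bound to all symmetric teachers. These learners are designed for one known teacher. Estimating an unknown distribution from a sample does not reduce the problem to that case, because counterexamples may come from sets of exponentially small probability. The general theory of interactive decision making [10] bounds the complexity of a given problem by a minimax quantity, but does not say for which families of teachers it is small. To our knowledge, no general positive result was available even for unknown product distributions.

Our first result determines when an assumption on the distribution succeeds completely. Call a family *universal* if every representation class closed under union and intersection is polynomially learnable from its teachers. We carry the notion of a sphere over from concepts to distributions, and obtain one sphere number for each order $t\ge1$. A family of polynomial dimension is universal iff one of its sphere numbers is polynomially bounded (Theorem 6). The assumption on the dimension holds, for instance, whenever the distributions have descriptions of polynomial length.

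Our second result is that the standard fully observed probabilistic models are universal. A log-linear family with $d$ Boolean features has first sphere number $O(d\log 2d)$ (Theorem 7). Consequently, *every* finite class $\mathcal C$ can be learned from an unknown member of the family with $\mathrm{poly}(d,\log|\mathcal C|)$ queries, each of them the union or the intersection of *two* concepts. This covers Markov random fields of bounded order with an unknown graph, arbitrarily strong interactions and hard constraints. It also covers teachers that return the cheapest counterexample under an unknown linear cost. One concept per hypothesis does not suffice, and one bit of hidden memory in the distribution destroys universality.

Our third result answers the question of [5]: longer hypotheses do not make $\mathcal D_{unif}$-teachers significantly more useful than an adversary (Theorem 10).

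Several tools are borrowed. The symmetrization step of Theorem 3 and the pigeonhole step of Theorem 7 come from the work of Kane, Lovett, Moran and Zhang on comparison queries [12]. Our statistical tests are those of Yatracos [13]. Lemma 5 is a supersaturation argument in the style of Erdős and Hajnal [9].

We now fix the notation. The domain $X$ is finite, concepts are subsets of $X$, $\oplus$ is symmetric difference, and $[s]=\{1,\dots,s\}$. For a class $\mathcal C$, let $\mathcal C^{(r)}$ consist of the sets obtained by unions and intersections from at least one and at most $r$ members of $\mathcal C$. If $D(A)>0$, then $D|A$ is the distribution $D$ conditioned on $A$. We write $P\approx_\varepsilon Q$ if both distributions are defined and their total variation distance is at most $\varepsilon$.

Given a target $C$ and a hypothesis $H$, the *$D$-teacher* answers YES if $D(H\oplus C)=0$. Otherwise it returns a fresh draw from $D|(H\oplus C)$. Let $\mathrm{LC}^{EQ[\mathcal D]}(\mathcal C,\mathcal H,\delta)$ be the least $q$ such that some randomized learner, using hypotheses from $\mathcal H$, obtains YES within $q$ queries with probability at least $1-\delta$, for all $C\in\mathcal C$ and $D\in\mathcal D$. We omit $\delta$ when it equals $1/2$. The corresponding quantity for a deterministic learner and an adversary is $\mathrm{LC}^{EQ}(\mathcal C,\mathcal H)$. As in the characterizations of [5], we count queries and bound their size, and make no claim about running time.

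A *representation class* $\mathcal R$ assigns to each valid string over a fixed alphabet a length $n$ and a concept on $\{0,1\}^n$. The *size* of a concept is the length of its shortest representation. The concepts on $\{0,1\}^n$ of size at most $m$ form the class $\mathcal C_{n,m}$, so $\log|\mathcal C_{n,m}|=O(m)$. We call $\mathcal R$ *closed* if $\mathcal C_{n,m}^{(2)}\subseteq\mathcal C_{n,p(n,m)}$ for some polynomial $p$. DNF and CNF formulas, decision trees, and deterministic and nondeterministic automata are closed. For a sequence $\mathcal D=(\mathcal D_n)$ of families on $\{0,1\}^n$, we say that $\mathcal R$ is *polynomially learnable from $\mathcal D$-teachers* if, for some polynomial $p$, the quantity $\mathrm{LC}^{EQ[\mathcal D_n]}(\mathcal C_{n,m},\mathcal C_{n,p(n,m)})$ is polynomially bounded in $n$ and $m$. Polynomial EQ-learnability is defined in the same way.

## 2 The Sphere Numbers of a Family of Distributions

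Subsection 2.1 defines the sphere numbers. Subsection 2.2 turns a large sphere into a class that is hard to learn. Subsection 2.3 gives a learner that works for every class when there is no large sphere. Subsection 2.4 combines the two bounds into the characterization.

### 2.1 Spheres of Distributions

Let $1\le t<s$ and $0\le\varepsilon<1$. A *$(t,s,\varepsilon)$-sphere in $\mathcal D$* consists of distributions $D_0,D_1,\dots,D_s\in\mathcal D$ and pairwise disjoint *cells* $Y_T\subseteq X$, one for each $t$-subset $T$ of $[s]$. The *$j$-th hole* is $K_j=\bigcup_{T\ni j}Y_T$. We require that

$$D_j|(Y_T\cup Y_U\cup K_j)\ \approx_\varepsilon\ D_0|(Y_T\cup Y_U)\qquad\text{whenever } j\in[s]\setminus(T\cup U), \tag{1}$$

where $T=U$ is allowed. Thus $D_j$ almost vanishes on its own hole and resembles the center $D_0$ on the other cells. Every cell has positive $D_0$-probability, so $s\le|X|$.

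Condition (1) remains true if $K_j$ is replaced by a subset, since this only increases the left-hand probabilities of the points of $Y_T\cup Y_U$. In particular, discarding indices gives a $(t,s',\varepsilon)$-sphere for every $t<s'\le s$.

The *sphere number of order $t$*, denoted $\mathrm{sph}_t(\mathcal D)$, is the largest $s$ such that $\mathcal D$ contains a $(t,s,1/s)$-sphere. If there is none, we set it to $t$.

For example, take the distributions that are uniform on $X$ or on $X$ minus one point. With single points as cells, they form a $(1,|X|,0)$-sphere. This is the configuration behind [5, Theorem 17]. The same family has no $(2,s,1/s)$-sphere. Indeed, if $Y_T$ is a smallest cell and $j\notin T$, then $|K_j|\ge2|Y_T|$. Hence $D_j(K_j)\ge D_j(Y_T)$, which contradicts (1). So the order matters.

We need one more parameter. The *ratio dimension* $\mathrm{rdim}(\mathcal D)$ is the VC dimension of the *ratio sets*

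$$\{x: D(x)>\lambda D'(x)\},\qquad D,D'\in\mathcal D,\ \lambda>0 .$$

For fixed $D,D'$ these sets form a chain. Therefore $\mathrm{rdim}(\mathcal D)\le2\log|\mathcal D|+\log(|X|+1)$ for finite $\mathcal D$.

### 2.2 Spheres and Lower Bounds

All our lower bounds compare the teacher with an imaginary one who never accepts.

**Lemma 1** *For each $H\in\mathcal H$, let $P_H$ be a distribution on $X$. Let $(C,D)$ be a random pair. Suppose that, for every $H$, the expected total variation distance between $P_H$ and the law of the $D$-teacher's answer is at most $\gamma$. Then any learner obtains YES within $q$ queries with probability at most $q\gamma$, on average over $(C,D)$.*

**Proof.** Run the learner with answers drawn from the distributions $P_H$. This run is independent of $(C,D)$. Couple it with the real run, using the same coin tosses and an optimal coupling of the answers for as long as the runs agree. The probability that they first differ at query $i$ is at most the expected distance at the $i$-th hypothesis of the imaginary run. By independence, this is at most $\gamma$. The real run can obtain YES only if the runs differ. •

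**Theorem 2** *Suppose that $\mathcal D$ contains a $(t,s,\varepsilon)$-sphere with $\varepsilon\le1/(12s^{t+1})$, and let $\mathcal C=\{K_1,\dots,K_s\}$ be the class of its holes. Then*

$$\mathrm{LC}^{EQ[\mathcal D]}(\mathcal C,\mathcal C^{(t)})\ge \frac{s}{2t+2}.$$

**Proof.** We first extend (1) to arbitrary unions. Let $Y$ be a nonempty union of cells outside $K_j$, and let $K\subseteq K_j$. We claim that

$$D_j|(Y\cup K)\approx_{1/s}D_0|Y. \tag{2}$$

Let $Y_U$ be a cell in $Y$ of largest $D_0$-probability. Let $\mu$ be the restriction of $D_0/D_0(Y_U)$ to $Y$, and let $\mu'$ be the restriction of $D_j/D_j(Y_U)$ to $Y\cup K$.

Fix a cell $Y_T\subseteq Y$. Let $P$ and $Q$ be the right-hand and left-hand sides of (1). Then $p=P(Y_U)\ge1/2$ and $q=Q(Y_U)\ge1/4$, so

$$\|P/p-Q/q\|_1\le\|P-Q\|_1/p+|1/p-1/q|\le4\varepsilon+8\varepsilon .$$

On $Y_T\cup Y_U\cup K$, the measures $P/p$ and $Q/q$ coincide with $\mu$ and $\mu'$. Summing over the at most $s^t$ cells gives $\|\mu-\mu'\|_1\le1/s$. Since $\|\mu\|_1\ge1$, the normalized measures are at $\ell_1$-distance at most $2/s$. This proves (2).

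Now choose $j\in[s]$ uniformly, with target $K_j$ and distribution $D_j$. Every $H\in\mathcal C^{(t)}$ is a union of cells. It is nonempty, because any $t$ holes share a cell. Put $P_H=D_0|H$.

If $H\not\subseteq K_j$, apply (2) with $Y=H\setminus K_j$ and $K=K_j\setminus H$. The law of the teacher's answer is then within $1/s$ of $D_0|(H\setminus K_j)$, and hence within $1/s+P_H(K_j)$ of $P_H$. If $H\subseteq K_j$, this last bound holds trivially.

Each cell lies in exactly $t$ holes, so the average of $P_H(K_j)$ is $t/s$. Lemma 1 applies with $\gamma=(t+1)/s$. •

### 2.3 Learning without Large Spheres

Given $s>t$, define $r$, $k$ and $\kappa$ as follows:

$$\begin{array}{llll}
r=2,& k=2s,&\kappa=2&\text{if }t=1,\\[2pt]
r=t^2+2t,\quad& k=(2s+2t^2)^{2t^t},\quad&\kappa=1+t+t^t\quad&\text{if }t\ge2.
\end{array}$$

Put $\eta=1/(4\kappa s)$. For fixed $t$, the number $k$ is polynomial in $s$. The notation $O_t$ hides factors that depend only on $t$.

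**Theorem 3** *Let $s=\mathrm{sph}_t(\mathcal D)+1$ and $v=\mathrm{rdim}(\mathcal D)$. For every class $\mathcal C$ and every $0<\delta<1$, with $\ell=\lceil\log(2|\mathcal C|/\delta)\rceil$,*

$$\mathrm{LC}^{EQ[\mathcal D]}(\mathcal C,\mathcal C^{(r)},\delta)=O_t\big(k^rs^2(v+\ell)\ell\big).$$

*For $t=1$, this is $O(s^4(v+\ell)\ell)$ queries with hypotheses from $\mathcal C^{(2)}$.*

**Proof.** Let $C_0$ be the target and $D_0$ the teacher's distribution. A *test* for a hypothesis $H$ is a set

$$(Z_1\setminus Z_2)\cup(Z_1\cap Z_2\cap R),$$

where $Z_1=H\oplus C'$ and $Z_2=H\oplus C''$ for some $C',C''\in\mathcal C$, and $R$ is a ratio set. For $D',D''\in\mathcal D$, the total variation distance between $D'|Z_1$ and $D''|Z_2$ is attained on a test, namely the one with $\lambda=D'(Z_1)/D''(Z_2)$. For fixed $H,C',C''$, the tests have VC dimension at most $v$.

The learner keeps a set $\mathcal V$ of candidates, initially $\mathcal C$. It runs $\ell$ phases of the following kind, and stops early if it obtains YES or if $\mathcal V$ becomes empty.

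1. Draw a list of $2k-1$ concepts independently and uniformly from $\mathcal V$.
2. Form all hypotheses obtainable by unions and intersections from at most $r$ entries of the list. Ask each of them $N$ times.
3. Keep $C'\in\mathcal V$ iff there is a $D'\in\mathcal D$ with the following property. For each of these hypotheses $H$, the distribution $D'|(H\oplus C')$ is defined, and it gives every test for $H$ a probability within $\eta/2$ of its frequency among the $N$ answers.

Call a completed phase *accurate* if $(C_0,D_0)$ has the property in step 3. We use the uniform convergence theorem [4, Chapter 4]: for a class of VC dimension at most $v$, a sample of size $O((v+\log(1/\delta'))/\eta^2)$ estimates all probabilities within $\eta/2$, except with probability $\delta'$. Take a union bound over the $\ell$ phases, the at most $2^{2^r}|\mathcal C|^r$ hypotheses of a phase, and the $|\mathcal C|^2$ pairs $C',C''$. With $N=O_t(s^2(v+\ell))$, an inaccurate phase occurs with probability at most $\delta/2$. A phase uses at most $2^{2^r}(2k)^r$ hypotheses, so the total number of queries is as claimed.

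Say that a concept $C'$ *mimics the target on a list* if some $D'\in\mathcal D$ satisfies

$$D'|(H\oplus C')\approx_\eta D_0|(H\oplus C_0)$$

for all $H$ obtainable from at most $r$ entries of the list. Every survivor of an accurate phase mimics the target on the list of that phase.

By the choice of $s$, there is no $(t,s,1/s)$-sphere in $\mathcal D$. Lemma 4 below therefore shows that, in any list of $2k$ concepts, fewer than $k$ entries mimic the target on the list of the other entries. Apply this to $2k$ independent draws from $\mathcal V$. By symmetry, the last draw mimics the target on the first $2k-1$ with probability less than $1/2$.

Let $M_i$ be $|\mathcal V|$ after phase $i$ if the first $i$ phases were completed without YES and were accurate, and let $M_i=0$ otherwise. We have shown that $\mathbb E M_i\le\mathbb E M_{i-1}/2$, so $\mathbb E M_\ell\le\delta/2$. The target survives accurate phases. Hence a run with no YES and no inaccurate phase has $M_\ell\ge1$, which happens with probability at most $\delta/2$. •

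The next lemma is the combinatorial core of the argument. A union of two hypotheses makes the teacher weigh their false positives against each other, and an intersection does the same for false negatives. Candidates that pass all these comparisons form a sphere.

**Lemma 4** *Let $C_0,\dots,C_k\subseteq X$ and $D_0,\dots,D_k\in\mathcal D$. Suppose that*

$$D_j|(H\oplus C_j)\approx_\eta D_0|(H\oplus C_0) \tag{3}$$

*for every $j\in[k]$ and every $H$ obtained by unions and intersections from at most $r$ sets $C_i$ with $i\in[k]\setminus\{j\}$. Then $\mathcal D$ contains a $(t,s,1/s)$-sphere.*

**Proof.** Put $E_i=C_i\oplus C_0$. If $H$ has error set $Z=H\oplus C_0$, then $H\oplus C_j=Z\oplus E_j$, which is disjoint from $Z\cap E_j$. So whenever (3) applies,

$$D_0(Z)>0\quad\text{and}\quad D_0(Z\cap E_j)\le\eta D_0(Z). \tag{4}$$

*Step 1: choosing the hypotheses.* We find a set $J\subseteq[k]$ of size $s$ and a set $Z_*\subseteq X$. For all $t$-subsets $T,U$ of $J$, we also find sets $F_T\subseteq G_T\subseteq\bigcap_{i\in T}E_i$ and a hypothesis $H_{T,U}$ with error set $Z_{T,U}$. They will have the following properties.

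- (a) $H_{T,U}$ is built from at most $r$ of the sets $C_1,\dots,C_k$, and uses no index in $J\setminus(T\cup U)$.
- (b) $F_T\cup F_U\subseteq Z_{T,U}\subseteq G_T\cup G_U\cup Z_*$.
- (c) $D_0(G_T)+D_0(Z_*)\le\kappa D_0(F_T)$.
- (d) $D_0(Z_*\cap E_j)\le\eta D_0(Z_*)$ for all $j\in J$.

Complementing $C_0,\dots,C_k$ exchanges unions with intersections and false positives with false negatives, and it preserves error sets. We use this symmetry in both cases below.

Let $t=1$. For each $i$, one of $C_i\setminus C_0$ and $C_0\setminus C_i$ carries at least half of $D_0(E_i)$. By symmetry, assume that the first does for all $i$ in a set $J$ of size $s$. Take $F_i=C_i\setminus C_0$, $G_i=E_i$, $Z_*=\emptyset$ and $H_{i,i'}=C_i\cup C_{i'}$. Properties (a)–(d) are immediate.

Let $t\ge2$, and put $b=s+t^2$. For a $t$-subset $T$ of $[k]$, define

$$\alpha(T)=D_0\Big(\bigcap_{i\in T}C_i\setminus C_0\Big),\qquad\beta(T)=D_0\Big(C_0\setminus\bigcup_{i\in T}C_i\Big).$$

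Let $\tau$ be the largest number such that, for some $b$-subset $J'$ of $[k]$, one of the functions $\alpha,\beta$ is at least $\tau$ on all $t$-subsets of $J'$. By symmetry, assume that this function is $\alpha$.

By the maximality of $\tau$, every $b$-subset of $[k]$ contains a $t$-set with $\alpha\le\tau$ and a $t$-set with $\beta\le\tau$. Lemma 5 below gives $t$-sets $T_1,\dots,T_t$ with $\alpha(T_a)\le\tau$, all of whose transversals have $\beta\le\tau$. Put

$$H_*=\bigcup_{a=1}^t\bigcap_{i\in T_a}C_i,\qquad Z_*=H_*\oplus C_0 .$$

The false positives of $H_*$ have probability at most $t\tau$. A false negative is missed by some concept from each $T_a$, so it is counted in $\beta$ of one of the $t^t$ transversals. Hence $D_0(Z_*)\le(t+t^t)\tau$.

Let $J$ consist of $s$ indices of $J'$ outside $T_1\cup\dots\cup T_t$, and take

$$F_T=G_T=\bigcap_{i\in T}C_i\setminus C_0,\qquad H_{T,U}=H_*\cup\bigcap_{i\in T}C_i\cup\bigcap_{i\in U}C_i .$$

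Properties (a) and (b) hold by construction. Property (c) follows from $D_0(F_T)\ge\tau$, and (d) is (4) applied to $H_*$.

*Step 2: the cells.* Define

$$Y_T=F_T\setminus\Big(Z_*\cup\bigcup_{j\in J\setminus T}E_j\Big).$$

For $j\in J$, a point of $Y_T$ lies in $E_j$ iff $j\in T$. Thus the cells are pairwise disjoint.

By (a), (b), (c) and (4), we have $0<D_0(Z_{T,T})\le\kappa D_0(F_T)$, and each $E_j$ with $j\in J\setminus T$ removes probability at most $\eta\kappa D_0(F_T)$ from $F_T$. The same bound holds for $Z_*$, by (c) and (d), because $F_T\subseteq E_i$ for $i\in T$. At most $s$ sets are removed and $s\eta\kappa=1/4$, so $D_0(Y_T)\ge D_0(F_T)/2$. With (b) and (c), this yields

$$D_0(Z_{T,U})\le2\kappa\,D_0(Y_T\cup Y_U), \tag{5}$$

both for $T=U$ and for $T\ne U$.

*Step 3: the sphere condition.* Fix $j\in J\setminus(T\cup U)$. Put $Z=Z_{T,U}$ and $A=Y_T\cup Y_U\cup K_j$. We have $Y_T\cup Y_U\subseteq Z\setminus E_j$.

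We claim that $K_j\subseteq E_j\setminus Z$. Let $x\in Y_W$ with $j\in W$. Then $x\in E_j$ and $x\notin Z_*$. Since $W\ne T$, there is an $i\in T\setminus W$. For this $i$ we have $x\notin E_i$, and so $x\notin G_T$. Likewise $x\notin G_U$. By (b), $x\notin Z$, as claimed.

It follows that $A\subseteq Z\oplus E_j$ and $A\cap Z=Y_T\cup Y_U$. Let $P=D_0|Z$ and $Q=D_j|(Z\oplus E_j)$. Then $P\approx_\eta Q$ by (3), and $P(A)\ge1/(2\kappa)>\eta$ by (5). Hence $Q(A)>0$, and for every $A'\subseteq A$,

$$\left|\frac{P(A')}{P(A)}-\frac{Q(A')}{Q(A)}\right|\le\frac{|P(A')-Q(A')|+|P(A)-Q(A)|}{P(A)}\le4\kappa\eta=\frac1s .$$

Since $Q|A=D_j|A$ and $P|A=D_0|(Y_T\cup Y_U)$, this is (1). •

It remains to supply the fact about hypergraphs used in Step 1.

**Lemma 5** *Let $b\ge t\ge2$ and $k\ge(2b)^{2t^t}$. Let $\mathcal A$ and $\mathcal B$ be families of $t$-subsets of $[k]$, each having a member inside every $b$-subset. Then there are $T_1,\dots,T_t\in\mathcal A$ such that $\{i_1,\dots,i_t\}\in\mathcal B$ for every choice of $i_a\in T_a$.*

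**Proof.** By averaging over $b$-subsets, a set $S$ with $|S|\ge b$ contains at least $\binom{|S|}t/\binom bt\ge(|S|/b)^t$ members of each family.

Choose $t$-sets $T_1,\dots,T_a$ and elements $i_{a+1},\dots,i_t$ uniformly and independently. Let $p_a$ be the probability that the sets belong to $\mathcal A$ and that $\{i_1,\dots,i_t\}\in\mathcal B$ for all $i_1\in T_1,\dots,i_a\in T_a$. Then $p_0\ge b^{-t}$, and we need $p_t>0$.

Fix all choices except $i_{a+1}$, and let $S$ be the set of values of $i_{a+1}$ for which the event holds. The mean of $|S|/k$ is $p_a$. Any member of $\mathcal A$ inside $S$ can serve as $T_{a+1}$. These members form a fraction at least $(|S|/(kb))^t-k^{-t}$ of all $t$-sets, a bound that also holds for $|S|<b$. By convexity,

$$p_{a+1}\ge(p_a/b)^t-k^{-t}\ge\big(p_a/(2b)\big)^t,\qquad\text{provided that }p_a\ge2b/k .$$

Induction gives $p_a\ge(2b)^{-(t+t^2+\dots+t^{a+1})}$. The proviso holds for all $a<t$, because $1+t+\dots+t^t\le2t^t$. •

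### 2.4 Universal Families

**Theorem 6** *Let $\mathcal D=(\mathcal D_n)$ have polynomially bounded ratio dimension. The following are equivalent.*

1. *Every closed representation class is polynomially learnable from $\mathcal D$-teachers.*
2. *There is a $t$ such that $\mathrm{sph}_t(\mathcal D_n)$ is polynomially bounded in $n$.*

*The implication from 1 to 2 holds without the assumption on the dimension.*

**Proof.** Assume 2, and let $\mathcal R$ be closed. The number $r$ in Theorem 3 is a constant, so every member of $\mathcal C_{n,m}^{(r)}$ arises from a bounded number of unions and intersections. It therefore has size polynomial in $n$ and $m$. The number of queries in Theorem 3 is also polynomial.

Assume that 2 fails. Choose lengths $n_1<n_2<\cdots$ with $n_t>t$ and $\mathrm{sph}_t(\mathcal D_{n_t})\ge12n_t^{t(t+1)}$. Then $\mathcal D_{n_t}$ contains a sphere as in Theorem 2, with $s=n_t^t$.

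Define $\mathcal R$ as follows. At length $n=n_t$, its representations are the formulas in $\cup$ and $\cap$ whose leaves name holes of this sphere. There are at most $2^n$ holes. For a suitable absolute constant $a$, a formula with $u$ leaves can thus be encoded, together with $n$, by a string padded to length exactly $(an)^u$. The size of a union or intersection is at most the product of the two sizes, so $\mathcal R$ is closed.

For $n=n_t$ and $m=an$, the class $\mathcal C_{n,m}$ consists of the holes. Given a polynomial $p$, we have $p(n,m)\le(an)^t$ for all large $t$, and then $\mathcal C_{n,p(n,m)}\subseteq\mathcal C_{n,m}^{(t)}$. By Theorem 2, at least $n_t^t/(2t+2)$ queries are needed. This is not polynomially bounded. •

## 3 Log-Linear Teachers

Subsection 3.1 bounds the first sphere number of an arbitrary log-linear family. Subsection 3.2 derives the consequences for learning and gives two examples that mark their limits.

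### 3.1 The Sphere Number of a Log-Linear Family

Let $d,B\ge1$ be integers. Fix a *feature map* $\phi:X\to\{-B,\dots,B\}^d$ and a nonzero *base measure* $\nu:X\to[0,\infty)$. The *log-linear family* $\mathcal D_{\phi,\nu}$ consists of the distributions

$$D_\theta(x)\ \propto\ \nu(x)\exp\langle\theta,\phi(x)\rangle,\qquad\theta\in\mathbb R^d .$$

Its ratio sets are preimages of halfspaces under $\phi$, intersected with the support of $\nu$. Hence its ratio dimension is at most $d+1$.

Kane et al. [12] used a pigeonhole argument to draw inferences from comparisons of a linear function at integer points. Here the objects compared are sets, and the logarithm of the probability of a set is not linear in $\theta$. We represent each cell by a random point. This introduces offsets over which we have no control, and we cancel them by comparing two neighbouring members of the sphere with each other.

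**Theorem 7** $\mathrm{sph}_1(\mathcal D_{\phi,\nu})=O(d\log(2dB))$*, independently of $X$ and $\nu$.*

**Proof.** Let $u$ be the least positive integer with $2^u>(4uB+1)^d$. Then $u\ge5$ and $u=O(d\log(2dB))$. Put $s=4u$ and $\varepsilon=1/(32s)$. We show that there is no $(1,s,\varepsilon)$-sphere, which implies $\mathrm{sph}_1(\mathcal D_{\phi,\nu})<128u$.

Suppose that there is one. Number its cells so that $D_0(Y_1)\le\dots\le D_0(Y_s)$, and put $P_i=D_0|Y_i$. Apply (1), with the hole present or removed. For $i,i'\ne j$ we obtain

$$D_j(Y_j)\le2\varepsilon D_j(Y_i),\qquad D_j|Y_i\approx_\varepsilon P_i,\qquad D_j(Y_i)\le e^{6\varepsilon}D_j(Y_{i'})\ \text{ if } i<i'. \tag{6}$$

The last inequality uses $(1+2\varepsilon)/(1-2\varepsilon)\le e^{6\varepsilon}$.

Draw $y_i$ from $P_i$ for each $i$, and put

$$\rho_{j,i}=\frac{(D_j|Y_i)(y_i)}{P_i(y_i)} .$$

These numbers are defined and positive, since all members of the family have the same support. We have $\mathbb E\rho_{j,j}=1$ and $\mathbb E|\rho_{j,i}-1|\le2\varepsilon$ for $i\ne j$. Call $j$ *good* if

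$$\rho_{j,j}\le4\quad\text{and}\quad\sum_{i\ne j}|\rho_{j,i}-1|\le\frac14 .$$

By Markov's inequality, each condition fails with probability at most $1/4$. So we can fix the points $y_i$ in such a way that at least $2u$ indices are good. Keep $2u$ good indices and renumber them $1,\dots,2u$, preserving their order. Each of them satisfies $\sum_{i\ne j}|\ln\rho_{j,i}|\le1/3$.

Define

$$f_j(i)=\ln\frac{D_j(y_i)}{P_i(y_i)}=\ln D_j(Y_i)+\ln\rho_{j,i}.$$

From (6) and $s\ge20$ we get, for $i\ne j$,

$$f_j(j)\le f_j(i)+\ln(8\varepsilon)+\tfrac13\le f_j(i)-3 .$$

Let $i_1<\dots<i_h$ be any sequence of indices avoiding $j$. By (6), the downward steps of $f_j$ along it add up to at most $6\varepsilon s+2/3<1$. Therefore

$$\sum_{a<h}|f_j(i_{a+1})-f_j(i_a)|\ \le\ f_j(i_h)-f_j(i_1)+2\ \le\ f_j(i_h)-f_j(j)-1 . \tag{7}$$

Now consider the vectors $w_a=\phi(y_{2a})-\phi(y_{2a-1})$ for $a\in[u]$. Their $2^u$ subset sums take at most $(4uB+1)^d$ values, so two distinct subsets have the same sum. If $b$ is the largest index on which these subsets differ, then

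$$w_b=\sum_{a<b}e_aw_a\qquad\text{with }e_a\in\{-1,0,1\}.$$

Put $p=2b-1$, $q=2b$ and $L=f_p-f_q$. In $L(i)=\ln(D_p(y_i)/D_q(y_i))$, both $P_i(y_i)$ and $\nu(y_i)$ have cancelled. Thus $L(i)$ is a fixed affine function of $\phi(y_i)$, and

$$L(q)-L(p)=\sum_{a<b}e_a\big(L(2a)-L(2a-1)\big)\le\sum_{j\in\{p,q\}}\ \sum_{a<b}|f_j(2a)-f_j(2a-1)| .$$

Apply (7) to $f_p$ along $1,\dots,p-1,q$, and to $f_q$ along $1,\dots,p-1,p$. The right-hand side is then at most

$$\big(f_p(q)-f_p(p)-1\big)+\big(f_q(p)-f_q(q)-1\big)=L(q)-L(p)-2 ,$$

which is a contradiction. •

### 3.2 Applications of the Bound

We also admit teachers at the boundary of a family. A *limit teacher* for $\mathcal D$ is given by a sequence $D^{(1)},D^{(2)},\dots$ in $\mathcal D$. For each hypothesis $H$, it either always accepts or draws its counterexample from $\lim_iD^{(i)}|(H\oplus C)$. There are two main examples.

- The $D$-teacher, for any $D$ in the topological closure of $\mathcal D$.
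- For $\nu=1$, the teacher who returns a counterexample of least cost $\langle\theta,\phi(x)\rangle$, breaking ties uniformly at random. Here $D^{(i)}=D_{-i\theta}$. A special case is the lexicographically first counterexample under an unknown order of the variables.

**Corollary 8** *For every class $\mathcal C$, with $\ell=\lceil\log(2|\mathcal C|/\delta)\rceil$,*

$$\mathrm{LC}^{EQ[\mathcal D_{\phi,\nu}]}(\mathcal C,\mathcal C^{(2)},\delta)=O\big(d^4\log^4(2dB)\,(d+\ell)\,\ell\big).$$

*The same learner succeeds with every limit teacher for $\mathcal D_{\phi,\nu}$.*

**Proof.** The bound follows from Theorems 3 and 7. With a limit teacher, the probability of failure is a finite sum over transcripts without YES. Each nonzero term is the limit of the corresponding term for the $D^{(i)}$-teacher. So the sum is at most $\delta$. •

Call a distribution on $\{0,1\}^n$ *$w$-local* if it is proportional to a product of nonnegative functions, each depending on at most $w$ variables. Product distributions are 1-local, and Markov chains are 2-local. Markov random fields of order $w$, Bayesian networks of in-degree less than $w$, and uniform distributions on the solutions of $w$-CNF formulas are $w$-local.

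**Corollary 9** *For every fixed $w$, every closed representation class is polynomially learnable from an unknown $w$-local teacher.*

**Proof.** Take $\nu=1$, and take as features the at most $n^w$ nonconstant multilinear monomials of degree at most $w$. Adding a small positive constant to every factor of a $w$-local distribution gives a member of $\mathcal D_{\phi,\nu}$. So all $w$-local distributions lie in the closure of this family, and Corollary 8 applies. •

For instance, DNF formulas with $m\ge2$ terms can be learned from an unknown product teacher with $O(n^6m^2\log^4 2n)$ queries, each a DNF formula with at most $m^2$ terms.

*One concept per hypothesis is not enough.* Let $\mathcal C=\mathcal H$ be the class of singletons in $\{0,1\}^n$. Choose $c$ uniformly. Take the target $\{c\}$ and the product distribution proportional to $2^{\mathrm{dist}(x,c)}$, where $\mathrm{dist}$ is Hamming distance. The answer to the query $\{h\}$ is the point $h$, except with probability at most $2^{-\mathrm{dist}(h,c)}$. This bound averages to $(3/4)^n$. By Lemma 1, at least $(4/3)^n/2$ queries are needed.

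*One hidden bit destroys universality.* Consider the sources that emit $n$ bits, keep one bit of memory, and have transition probabilities that may depend on the position. Given $t$, cut the word into blocks of length $b=\lfloor n/t\rfloor$, ignoring a final incomplete block. For $j\in\{0,1\}^b$, let $D_j$ be uniform on the words in which no block equals $j$. This is such a source, since it suffices to remember whether the current block has agreed with $j$ so far.

Let $D_0$ be uniform, and let $Y_T$ consist of one word whose set of blocks is $T$. For large $n$, these objects form a $(t,2^b,0)$-sphere. Thus the sphere number of every fixed order is exponential, and by Theorem 6 the family is not universal. If the memory bit is written into the instance at each step, the same sources become 3-local, and Corollary 9 applies.

## 4 Uniform Teachers and Long Hypotheses

We finish with the question left open in [5]. The lower bound there uses a 1-sphere of concepts, and these can be small when hypotheses are longer than targets. We use the whole version space instead, and let each target hide the points where it departs from the majority. The adversarial learner in the proof is the one from [5, Theorem 2].

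**Theorem 10** *Let $\mathcal C\subseteq\mathcal H$ and $q=\mathrm{LC}^{EQ[\mathcal D_{unif}]}(\mathcal C,\mathcal H)$. Then*

$$q\le\mathrm{LC}^{EQ}(\mathcal C,\mathcal H)\le\lceil2q\ln|\mathcal C|\rceil+1 .$$

**Proof.** The first inequality is immediate. For the second, put $\gamma=1/(2q)$ and let $\mathcal V\subseteq\mathcal C$ be nonempty. Let $g(x)$ be the majority label of $\mathcal V$ at $x$, with ties broken arbitrarily. Let $S$ be the set of points at which fewer than $\gamma|\mathcal V|$ members of $\mathcal V$ disagree with $g$. We claim that some $H\in\mathcal H$ agrees with $g$ on $S$.

Suppose not. Then $Z_H=\{x\in S:H(x)\ne g(x)\}$ is nonempty for every $H\in\mathcal H$. Let $P_H$ be uniform on $Z_H$. Draw $C$ uniformly from $\mathcal V$. Let $D$ be uniform on $S_C=\{x\in S:C(x)=g(x)\}$, or on $X$ if $S_C$ is empty.

If $Z_H$ meets $S_C$, the teacher's answer to $H$ is uniform on $Z_H\cap S_C$. In all cases, the distance between the law of the answer and $P_H$ is at most $|Z_H\setminus S_C|/|Z_H|$. By the definition of $S$, the expectation of this fraction is less than $\gamma$. Since $\mathcal H$ is finite, Lemma 1 shows that $q$ queries succeed with average probability less than $1/2$. This contradicts the definition of $q$ and proves the claim.

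Against an adversary, let $\mathcal V$ be the set of concepts consistent with the counterexamples so far, and ask the hypothesis given by the claim. A counterexample in $S$ eliminates at least half of $\mathcal V$. At a point outside $S$, each label is taken by at least $\gamma|\mathcal V|$ concepts. So every counterexample multiplies $|\mathcal V|$ by at most $1-\gamma$. After $\lceil2q\ln|\mathcal C|\rceil$ counterexamples only the target remains, and one more query suffices. •

Taking $\mathcal C=\mathcal C_{n,m}$ and $\mathcal H=\mathcal C_{n,M}$, for any $M\ge m$, gives the following.

**Corollary 11** *A representation class is polynomially learnable from $\mathcal D_{unif}$-teachers iff it is polynomially EQ-learnable.*

By [2], DNF formulas and finite automata are therefore not polynomially learnable from $\mathcal D_{unif}$-teachers. By Corollary 9, they are polynomially learnable from $w$-local teachers for every fixed $w$.

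We do not know whether the mixtures of two product distributions form a universal family. They have one hidden bit, like the sources of Subsection 3.2, but the bit is chosen once and never changes.
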